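# How well can counts of patients and events guarantee mature survival data at an interim analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an interim analysis is triggered by a number of events, the height of the Kaplan–Meier curve at a distance $\delta$ from its end can be predicted before the trial starts. Jonker and Teerenstra (2023) give an interval with width of order $N^{-1/2}$ for $N$ patients, but it presupposes the survival curves. We determine how much of this precision can be kept if the curves are unknown and the analysis may be timed by any rule based on the running numbers of enrolled patients and of events.

The accrual distribution is known, censoring is administrative, and $\delta>0$ is fixed and sufficiently small. The trial has one arm, or two arms with simple randomisation and a given hazard ratio. The survival curve need only be continuous and fall to half the target level by a known time. Under uniform accrual, the shortest interval that is valid for all such curves has width of exact order $(N\delta)^{-1/4}$ as $N\to\infty$. The lower bound holds for every such rule, and an explicit rule attains it. If the enrolment counts are ignored, the width does not tend to zero. We also find the exact order for Hölder classes and for a class of accrual distributions with a gradual start. Enrolment counts improve the order precisely when the Hölder exponent is below $1/2$.

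## 1. Introduction

Consider a trial with a survival outcome whose protocol allows early stopping for efficacy. The investigators want the data to be mature at the interim analysis, in the sense that the Kaplan–Meier curve has come down to a level chosen in advance. Jonker and Teerenstra (2023) made this requirement quantitative. They hold the analysis at the calendar time $\hat t$ at which a fraction $p$ of the $N$ patients has had an event, and read the curve at follow-up time $\hat t-\delta$. For this reading they derive a prediction interval with width of order $N^{-1/2}$, from which $p$ can be chosen.

The centre of their interval is computed from the survival curves assumed in the design. As an illustration, let patients enter uniformly over 24 months, and take $p=0.2$, $\delta=2$ months and exponential survival. The centre is 0.35 if the median survival is 6 months and 0.63 if it is 30 months, however large the trial. A fixed number of events therefore does not guarantee maturity.

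A more flexible rule might. Interim analyses are commonly scheduled by the number of patients enrolled or the number of events, and the way these numbers grow carries information on survival. This leads to the question of this paper: "If the analysis may be timed by any rule based on these two counts, how short can a prediction interval be that holds whatever the survival curve?"

Related work on trials forecasts future event counts (Ratti et al., 2026) or builds a follow-up requirement into the design (Pan and Cai, 2026). The closest mathematical results concern estimation rather than timing. The event dates alone pose a deconvolution problem. The exponent that we obtain for rules based on events only is the one familiar from deconvolution of a distribution function (Fan, 1991; van Es et al., 1998; Dattner et al., 2011).

The two counts together are the unmatched arrivals and departures of an infinite-server queue (Brown, 1970). For a stationary queue, Goldenshluger (2018) estimates the service time distribution from the correlation between arrivals and departures. For nonstationary input, Goldenshluger and Koops (2019) give upper bounds under Hölder smoothness $\beta$, with rate $N^{-\beta/(2\beta+3)}$ for a constant input that starts at time zero. Hoffmann and Trabs (2023) study both deconvolution and pair correlation for estimating a smooth density in a related point process model. When the delays are comparable to the accrual period, as in a trial, their optimal rate is attained without the arrival times. These results do not give a shrinking error, uniformly over all continuous distributions, on a fixed calendar period.

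We show that the two sources of information together do give such an error, and we find its order. Under uniform accrual and the assumptions of Section 2, the answer to the question is $(N\delta)^{-1/4}$. For the upper bound, pair correlations are used to cancel the bias of a deconvolution estimator exactly. For the lower bound, we construct survival curves that the counts cannot tell apart in time. This step uses the second-moment method for broken samples of Bai and Hsing (2005) and Jiao et al. (2025).

Section 2 defines the problem and Section 3 states the results. Section 4 constructs the rule that attains the bound. Practical consequences follow in Section 5 and a discussion in Section 6. All proofs are in the appendices.

## 2. Notation and specific aim

### Notation

There are $N$ independent patients. Each is assigned to arm $A$ with probability $q_A\in(0,1]$ and otherwise to arm $B$. We write $q_B=1-q_A$, so that $q_A=1$ is a single-arm trial. The survival functions are $S_A$ and $S_B=S_A^\theta$, where the hazard ratio $\theta>0$ is given and $S_A$ is unknown. The survival time $T_i$ of patient $i$ then has distribution function

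$$F=1-\Psi(S_A),\qquad \Psi(x)=q_Ax+q_Bx^\theta .$$

Since $\Psi$ is an increasing bijection of $[0,1]$, we can use $F$ as the parameter.

Patient $i$ enters at calendar time $E_i\ge0$, independently of the arm and of $T_i$, and has the event at calendar time $D_i=E_i+T_i$. The only censoring is by the date of the analysis. We write $\tilde S_{A,t}(s)$ for the Kaplan–Meier estimate in arm $A$ at follow-up time $s$, computed from the data at calendar time $t$. It equals 1 for $s\le0$ and is constant after the last observation.

Let $c\in(0,1)$ be the level that the curve should have reached. We assume a known time $L$ with $S_A(L)\le c/2$, and put

$$\pi=1-\Psi(c),\qquad \pi'=1-\Psi(c/2).$$

Let $F_*(s)=1-e^{-\lambda s}$ be the exponential distribution function with $F_*(L)=\pi'$. Define $\tau<L$ by $F_*(\tau)=\pi$.

The class $\mathcal F_0$ consists of all continuous distribution functions with $F(0)=0$ and $F(L)\ge\pi'$. For $\beta>0$, the class $\mathcal F_\beta$ consists of those $F\in\mathcal F_0$ with $\|F\|_\beta\le M$, where $M>\|F_*\|_\beta$ is fixed. Here, with $r$ the largest integer strictly below $\beta$ and suprema over $[0,\infty)$,

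$$\|F\|_\beta=\sum_{i=0}^r\sup_s|F^{(i)}(s)|+\sup_{s\ne s'}\frac{|F^{(r)}(s)-F^{(r)}(s')|}{|s-s'|^{\beta-r}} .$$

In particular, $\beta=1$ corresponds to a bounded density.

The entry times have a known distribution function $G$ with a bounded density $g$. We assume that

$$g(e)=\int_{[0,e]}\frac{(e-x)^{\gamma-1}}{(\gamma-1)!}\,\Gamma(dx),\qquad 0\le e\le 2L, \tag{1}$$

for an integer $\gamma\ge1$ and a finite signed measure $\Gamma$ on $[0,2L]$ with $\Gamma\{0\}>0$. Uniform accrual over a period of any length has $\gamma=1$, as does every density of bounded variation with $g(0+)>0$. An accrual rate that rises linearly from zero, and then stays constant until time $2L$, has $\gamma=2$.

### Specific aim

A *count rule* is a finite, possibly randomised, stopping time $\hat t$ for the two processes

$$t\mapsto\#\{i:E_i\le t\},\qquad t\mapsto\#\{i:D_i\le t\}.$$

It may use every entry date and every event date so far. It is not told the treatment assignments, or which event belongs to which entry. An *event rule* uses only the second process. The rule of Jonker and Teerenstra is an event rule.

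Fix $\alpha\in(0,1)$ and $\delta>0$. We ask for a rule and a number $w$, both chosen in the design stage, such that

$$\inf_{F\in\mathcal F_\beta}\mathrm P_F\Big(c-w\le\tilde S_{A,\hat t}(\hat t-\delta)\le c+w\Big)\ge1-\alpha. \tag{2}$$

Let $w_N(\beta)$ be the infimum of the $w$ for which some count rule satisfies (2). Let $w_N^{\rm ev}(\beta)$ be the same infimum for event rules. The aim is to determine the order of these half-widths.

## 3. Asymptotic results

The assumptions of Section 2 hold throughout.

**Theorem 1: No smoothness assumption.** *There are constants $0<C_1<C_2<\infty$, depending only on $G,L,c,q_A,\theta$ and $\alpha$, with the following property. For every fixed $\delta\in(0,\tau/2]$ and all sufficiently large $N$,*

$$C_1\varepsilon_N\le w_N(0)\le C_2\varepsilon_N,\qquad \varepsilon_N=\delta^{-(2\gamma-1)/4}\,N^{-1/(4\gamma)} .$$

*For uniform accrual, $\varepsilon_N=(N\delta)^{-1/4}$. The rule of Section 4 attains the upper bound.*

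The constants do not depend on $\delta$, so the theorem also gives the price of reading the curve closer to its end. For each $N$, the lower bound uses only finitely many distribution functions. They have smooth positive densities and lie within uniform distance $O(\varepsilon_N)$ of $F_*$.

In the next theorem, $\asymp$ means that the ratio is bounded away from zero and infinity as $N\to\infty$.

**Theorem 2: Smoothness and the value of the enrolment counts.** *Fix $\delta\in(0,\tau/2]$ and $\beta\ge0$, and let $\bar\beta=\max(\beta,1/2)$. Then*

$$w_N^{\rm ev}(\beta)\asymp N^{-\beta/(2\beta+2\gamma-1)},\qquad w_N(\beta)\asymp N^{-\bar\beta/(2\bar\beta+2\gamma-1)} .$$

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. The proofs also apply to the Breslow estimator. Table 1 lists the orders for uniform accrual.

| Assumption on $F$ | Best event rule | Best count rule |
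|---|---|---|
| continuity only ($\beta=0$) | $1$ | $N^{-1/4}$ |
| $0<\beta<1/2$ | $N^{-\beta/(2\beta+1)}$ | $N^{-1/4}$ |
| bounded density ($\beta=1$) | $N^{-1/3}$ | $N^{-1/3}$ |
| any $\beta\ge1/2$ | $N^{-\beta/(2\beta+1)}$ | $N^{-\beta/(2\beta+1)}$ |

*Table 1: Order of the shortest valid prediction interval under uniform accrual. No finite $\beta$ restores the order $N^{-1/2}$.*

The exponent $1/4$ can be understood as follows. Take uniform accrual, and let the survival curve fall by $\eta$ during a short period of length $h$, passing the target on the way. A rule with error much smaller than $\eta$ must learn the shape of this fall, and it has two sources of evidence.

The first is the change in the overall event rate when the earliest patients reach the fall. Its squared signal-to-noise ratio is of order $N\eta^2h$. The second is that chance clusters among the entry dates reappear among the event dates. This can be watched for a time $\delta$ before the decision is due, and its squared signal-to-noise ratio is of order $\delta\eta^2/h$. The sum of the two is smallest at $h=\sqrt{\delta/N}$, where it is of order $\eta^2\sqrt{N\delta}$. Lemma 3 gives the rigorous form of this calculation.

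## 4. A rule that attains the bound

### An unbiased estimate from the counts

Choose a smooth function $K$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. Put $k=1_{[0,\infty)}-K$, and require

$$\int x^ik(x)\,dx=0\quad\text{for all integers }0\le i<\max(\gamma,\beta). \tag{3}$$

These finitely many conditions can be met by adding to $K$ a smooth function supported in $(-1,1)$. Write $K_h(x)=K(x/h)$ and $k_h(x)=k(x/h)$.

Let $\Pi$ be the convolution inverse of $\Gamma$ on $[0,2L]$, whose existence is shown in the appendices. Put $\ell=\delta/3$. For $0<h\le\ell$ and $0\le s\le L+\ell$, define

$$U(s)=\frac1N\sum_{j=1}^N\varphi(s-D_j),\qquad \varphi=\Pi*(K_h)^{(\gamma)},$$

$$W(s)=\frac1{NG(\ell)}\sum_{j=1}^N\Big\{\sum_{i:E_i\le\ell}k_h(s+E_i-D_j)-(N-1)\int_0^\ell k_h(s+e-D_j)\,g(e)\,de\Big\}.$$

The term $U$ is a kernel deconvolution estimator. For uniform accrual it is of the type studied by Groeneboom and Jongbloed (2003). While recruitment continues, it is then the smoothed event rate divided by the accrual rate.

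The term $W$ compares every early entry date with every event date, so it needs no links between them. Pairs from different patients contribute zero on average. Pairs from the same patient contribute exactly the negative of the bias of $U$. Consequently $U(s)+W(s)$ is unbiased for $F(s)$, for every $F$.

### The moment of the interim analysis

For Theorem 1 take

$$\hat F=U+W,\qquad h=\delta^{1/2}N^{-1/(2\gamma)},\qquad s_0=0.$$

For the event rule in Theorem 2, with $\beta>0$, take

$$\hat F=U,\qquad h=N^{-1/(2\beta+2\gamma-1)},\qquad s_0=h.$$

In both cases let $\hat s$ be the smallest $s\in[s_0,L]$ such that

$$\int_s^{s+x}\big(\hat F(y)-\pi\big)\,dy\ge0\quad\text{for all }x\in[0,\ell], \tag{4}$$

and let $\hat s=L$ if there is no such $s$. The analysis is held at $\hat t=\hat s+\delta$.

The set defined by (4) is closed. Whether $s$ belongs to it is known at calendar time $s+2\ell+h\le s+\delta$, so $\hat t$ is a stopping time. Locating a level by minimising an integrated estimate is a standard device in isotonic estimation (see van Es et al., 1998). Condition (4) is a version of it that looks only a limited time ahead.

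## 5. In practice

The lower bounds are caused by the missing links between entry dates and event dates. A statistician who has these links can compute the pooled Kaplan–Meier curve $\tilde S_t$ without knowing the treatment assignments. This is enough to recover the usual order.

**Proposition: Linked dates.** *For fixed $\delta>0$, the rule*

$$\hat t=\min\Big(L+\delta,\ \inf\{t\ge\delta:\tilde S_t(t-\delta)\le1-\pi\}\Big)$$

*satisfies (2) for $\beta=0$ with $w=O(N^{-1/2})$.*

If maturity has to be guaranteed without trusting the design curve, this argues for putting the pooled curve in the criterion for the interim analysis. No processing of the counts achieves the same order. The difference is largest when the curve may have steep falls, as curves of progression-free survival do around scheduled scans.

### An application

Jonker and Teerenstra consider the design of the Keynote 204 study, with 300 patients entering uniformly over 12 months. One of their choices for $\delta$ is about 1.5 months. With the accrual period as the unit of time, $N\delta$ is the expected number of patients who enter in the first 1.5 months, about 37. The least favourable duration $\sqrt{\delta/N}$ of a fall is about one week.

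The scale in Theorem 1 is thus $37^{-1/4}\approx0.41$, whereas $N^{-1/2}\approx0.06$. These numbers illustrate the scales only. They are not half-widths, because they omit the constants.

## 6. Summary and Discussion

The prediction interval of Jonker and Teerenstra can be freed from the assumed survival curve while still timing the analysis by counts, but its width then has a larger order. Under uniform accrual the best order is $(N\delta)^{-1/4}$ for continuous curves and $N^{-1/3}$ for bounded densities. An accrual rate that starts linearly from zero, with $\gamma=2$ in (1), changes the orders in $N$ to $N^{-1/8}$ and $N^{-1/5}$.

The proofs also settle an estimation problem. The minimax root mean squared error for $F(\tau)$ over $\mathcal F_0$, from the counts up to time $\tau+\delta$, has order $\varepsilon_N$, and an unbiased estimator attains it.

We determine orders and not sharp constants. The upper bounds use a known accrual distribution and exact dates. We use simple randomisation, whereas Jonker and Teerenstra fix the sizes of the arms. The hazard ratio serves only to translate the level $c$ in arm $A$ into the pooled level $\pi$, so without it the rule still controls the pooled curve. Finite-sample performance and the combination with efficacy boundaries have not been studied here.

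## Appendices: derivation of the bounds

### Notation and preliminary facts

The letter $C$ denotes constants that do not depend on $N,h,\eta,\delta$ or $F$. Constants $C_\delta$ may also depend on $\delta$. The norm in $L^2(\mathbb R)$ is $\|\cdot\|_2$. Convolution with a finite signed measure multiplies this norm by at most the total variation of the measure.

By (1), the atom of $\Gamma$ at zero and the monotonicity of $G$,

$$g(e)\le Ce^{\gamma-1},\qquad e^\gamma/C\le G(e)\le Ce^\gamma\qquad(0\le e\le2L). \tag{5}$$

Let $v^{(\gamma)}$ be bounded and vanish on $(-\infty,a)$, and let $v$ be its $\gamma$-fold primitive from $-\infty$. Then (1) and Fubini's theorem give

$$g*v^{(\gamma)}=\Gamma*v\quad\text{on }(-\infty,a+2L]. \tag{6}$$

To construct $\Pi$, write $\Gamma=\Gamma\{0\}(\iota_0+\Gamma')$, where $\iota_x$ is the unit mass at $x$ and $\Gamma'\{0\}=0$. For large $z$ we have $\int e^{-zx}|\Gamma'|(dx)<1$. Hence $\Pi=\Gamma\{0\}^{-1}\sum_{i\ge0}(-\Gamma')^{*i}$, restricted to $[0,2L]$, converges in total variation. It satisfies $\Pi*\Gamma=\iota_0$ on $[0,2L]$.

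We use the following standard inequality (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). For $N$ i.i.d. observations and a Vapnik–Chervonenkis (VC) class of sets, the expected largest difference between empirical and true probabilities is at most $CN^{-1/2}$. The constant depends only on the VC dimension.

**Lemma 1.** *Fix $c_0\in(0,1)$ and $\delta>0$, and let*

$$\zeta_N=\sup\big\{|\tilde S_{A,t}(s)-S_A(s)|:\ s\ge0,\ S_A(s)\ge c_0,\ t\ge s+\delta\big\}.$$

*Then $\mathrm E\zeta_N\le C_\delta N^{-1/2}$, uniformly over continuous $S_A$.*

**Proof.** Let $Y_t(s)$ be the fraction of all patients who are in arm $A$ and have $T_i\ge s$ and $E_i\le t-s$. Let $H_t(s)$ be the fraction who are in arm $A$ and have $T_i\le s$ and $D_i\le t$. Let $\Delta$ be the largest deviation of these fractions from their means, over all $s$ and $t$. The VC inequality gives $\mathrm E\Delta\le CN^{-1/2}$.

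In the stated range, $y_t(s)=\mathrm EY_t(s)=q_AS_A(s)G(t-s)$ is nonincreasing in $s$ and at least $y_0=q_Ac_0G(\delta)$. Moreover, $\int_0^sy_t^{-1}\,d\mathrm EH_t=-\log S_A(s)$. If $\Delta\le y_0/2$, then

$$\Big|\int_0^s\frac{dH_t}{Y_t}+\log S_A(s)\Big|\le\int_0^s\Big|\frac1{Y_t}-\frac1{y_t}\Big|\,dH_t+\Big|\int_0^s\frac{d(H_t-\mathrm EH_t)}{y_t}\Big|\le\frac{2\Delta}{y_0^2}+\frac{2\Delta}{y_0},$$

where the last term comes from integration by parts. This also bounds the error of the Breslow estimator.

Almost surely there are no ties, so the jumps $a_i$ of $\int dH_t/Y_t$ are at most $2/(Ny_0)$. Hence

$$\Big|\prod_i(1-a_i)-e^{-\sum_ia_i}\Big|\le\tfrac12\sum_ia_i^2\le\frac2{Ny_0^2}.$$

If instead $\Delta>y_0/2$, then $\zeta_N\le1\le2\Delta/y_0$. Taking expectations proves the lemma. ∎

From now on $c_0=c/2$. There are constants $\kappa$ and $w_0>0$, depending only on $c,q_A,\theta$, such that the following holds for $w\le w_0$. On the event $\zeta_N\le w$, for all $t$ and $s=t-\delta$,

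$$|F(s)-\pi|\le w\ \Longrightarrow\ |\tilde S_{A,t}(s)-c|\le\kappa w, \tag{7}$$

$$|\tilde S_{A,t}(s)-c|\le w\ \Longrightarrow\ |F(s)-\pi|\le\kappa w. \tag{8}$$

Indeed, for small $w_0$ either premise forces $s>0$ and $S_A(s)\ge c/2$. For (8) this is because $S_A(s)<c/2$ would give $\tilde S_{A,t}(s)\le c/2+w$, by monotonicity of $\tilde S_{A,t}$. Both implications then follow because $\Psi'$ is bounded away from zero and infinity on $[c/2,1]$.

### Appendix A: Lower bounds

The first lemma bounds the information left in a sample whose pairs have been separated. An exact second-moment formula is given by Bai and Hsing (2005) and Jiao et al. (2025). We include a short proof of the weaker bound that we need.

**Lemma 2.** *Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with density $1+\omega(x,y)$ with respect to the product $\mu\otimes\nu$ of their marginals. Put $\rho=\iint\omega^2\,d\mu\,d\nu$. After a uniform random permutation of the $Y_i$, the law of the sample is within total variation distance $\sqrt{2\rho}$ of $\mu^n\otimes\nu^n$.*

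**Proof.** We may assume $\rho<1/2$. The density of the permuted sample is

$$\frac1{n!}\sum_\sigma\prod_{i=1}^n\big(1+\omega(x_i,y_{\sigma(i)})\big)=1+\sum_{r=1}^n\frac{(n-r)!}{n!}\sum_{|I|=|I'|=r}Q_{I,I'} .$$

Here $Q_{I,I'}$ is the sum of $\prod_{i\in I}\omega(x_i,y_{\sigma(i)})$ over the bijections $\sigma:I\to I'$. Since $\omega$ integrates to zero in each argument, the $Q_{I,I'}$ are centred and mutually orthogonal. Each has $L^2$ norm at most $r!\rho^{r/2}$, and there are $\binom nr^2$ of order $r$. The chi-square divergence is therefore at most $\sum_{r\ge1}\rho^r\le2\rho$, and its square root bounds the total variation distance. ∎

#### The least favourable curves

Let $V$ be a smooth distribution function with $V(0)=\pi$ whose density is positive on $(-1,1)$ and zero elsewhere. Let $\psi$ be smooth, with compact support in $(-1,1)$, and equal to $bx^{\gamma-1}/(\gamma-1)!$ on $[-1/2,1/2]$, where $b>0$. Put $V_u=V+u\psi^{(\gamma-1)}$ for $0\le u\le1$.

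By scaling $\psi$ down, we can ensure that every $V_u$ is a distribution function and that $V(-1/2)\le\pi-2b$ and $V(1/2)\ge\pi+b$. For $0<\eta\le1/2$ and $0<h\le\min(\delta/3,L-\tau,1)$, define

$$F_u(s)=(1-\eta)F_*(s)+\eta V_u\Big(\frac{s-\tau}h\Big).$$

Then $F_u\in\mathcal F_0$ and $\sup_s|F_u(s)-F_*(s)|\le\eta$. For $\beta>0$,

$$\|F_u\|_\beta\le\|F_*\|_\beta+C\eta h^{-\beta}. \tag{9}$$

We have $F_u(s)\le\pi-b\eta$ for $s\le\tau-h/2$, and $F_u(s)\ge\pi+b\eta$ for $s\ge\tau+h/2$. Between these points, $F_u(s)=F_0(s)+ub\eta$. It follows that, for every positive integer $J$, the sets

$$B_j=\big\{s:|F_{j/J}(s)-\pi|<b\eta/(2J)\big\},\qquad j=1,\dots,J, \tag{10}$$

are disjoint subsets of $[\tau-h/2,\tau+h/2]$.

#### The counts cannot separate these curves

**Lemma 3.** *Let $\delta\le\tau/2$, and observe both counting processes up to time $t_1=\tau+h+\delta$. The total variation distance between their laws under $F_u$ and $F_0$ is at most*

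$$C\eta\sqrt{Nh^{2\gamma-1}}+C\eta\sqrt{1+\delta^\gamma/h}. \tag{11}$$

*If only the events are observed, the first term suffices.*

**Proof.** Put $t_0=\tau-h$. Let $Y_i=D_i$ if $D_i\le t_1$, and $Y_i=\infty$ otherwise. Call patient $i$ *hidden* if $E_i\le t_0<D_i$. Reveal the set of hidden patients, and the pairs $(E_i,Y_i)$ of all the others.

All $F_u$ agree on $[0,t_0]$, and a patient who enters after $t_0$ is followed for at most $\delta+2h\le t_0$. So the law of the revealed data does not depend on $u$. The counting processes are functions of the revealed data, the hidden entry times and the randomly permuted hidden $Y_i$.

Given the revealed data, the $n\le N$ hidden pairs are i.i.d. Their entry times have the law

$$\mu(de)=p_0^{-1}\big(1-F_0(t_0-e)\big)g(e)\,de,\qquad0\le e\le t_0,$$

which does not depend on $u$. The normalising constant satisfies $p_0\ge e^{-\lambda L}G(\tau/2)$.

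Let $dy$ stand for Lebesgue measure on $(t_0,t_1]$ plus a unit mass at $\infty$. With $f_u=F_u'$, the conditional density of $Y$ given the entry time is

$$p_u(y\mid e)=\frac{f_u(y-e)}{1-F_0(t_0-e)}\quad(y\le t_1),\qquad p_u(\infty\mid e)=\frac{1-F_u(t_1-e)}{1-F_0(t_0-e)} .$$

It is bounded below by $1/C$. The same then holds for the marginal density $\nu_u(y)=\int p_u(y\mid e)\,\mu(de)$.

*Dependence between entry and event.* For $\eta=0$ the conditional density is a function $p_*(y)$ of $y$ alone, because the exponential distribution has no memory. In general,

$$|p_u(y\mid e)-p_*(y)|\le C\eta+C\frac\eta h\,1\{|y-e-\tau|\le h\}.$$

The indicator vanishes unless $e\le\delta+2h\le2\delta$, and $\mu[0,2\delta]\le C\delta^\gamma$ by (5). A variance is at most the second moment about any point. Hence the quantity $\rho$ of Lemma 2 satisfies

$$\rho_u=\iint\frac{(p_u(y\mid e)-\nu_u(y))^2}{\nu_u(y)}\,\mu(de)\,dy\le C\iint(p_u-p_*)^2\,\mu(de)\,dy\le C\eta^2\Big(1+\frac{\delta^\gamma}h\Big).$$

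*The marginal law of the events.* Put $v(s)=\psi((s-\tau)/h)$, so that $f_u-f_0=u\eta h^{\gamma-1}v^{(\gamma)}$. For $y\le t_1$, only entry times $e\le\delta+2h\le t_0$ contribute to $g*(f_u-f_0)(y)$. By (6),

$$p_0(\nu_u-\nu_0)=g*(f_u-f_0)=u\eta h^{\gamma-1}\,\Gamma*v\quad\text{on }(t_0,t_1].$$

Since $\|v\|_2^2\le Ch$, we get $\int_{t_0}^{t_1}(\nu_u-\nu_0)^2\le C\eta^2h^{2\gamma-1}$. The difference at $\infty$ equals $-\int_{t_0}^{t_1}(\nu_u-\nu_0)$, so its square obeys the same bound by the Cauchy–Schwarz inequality.

The chi-square divergence of $\nu_u$ from $\nu_0$, and hence the Kullback–Leibler divergence, is therefore at most $C\eta^2h^{2\gamma-1}$. By Pinsker's inequality, the distance between $\nu_u^n$ and $\nu_0^n$ is at most the first term of (11). This proves the assertion for the events alone.

For both processes, apply Lemma 2 under $F_u$ and under $F_0$, and use the triangle inequality. This adds $\sqrt{2\rho_u}+\sqrt{2\rho_0}$, which is at most the second term of (11). ∎

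#### Proof of the lower bounds in Theorems 1 and 2

Fix an integer $J>3/(1-\alpha)$. With a small constant $a>0$, choose $h$ and $\eta$ as follows.

| Case | $h$ | $\eta$ |
|---|---|---|
| Theorem 1 | $\delta^{1/2}N^{-1/(2\gamma)}$ | $a\varepsilon_N$ |
| Theorem 2, event rules | $N^{-1/(2\beta+2\gamma-1)}$ | $ah^\beta$ |
| Theorem 2, count rules | $N^{-1/(2\bar\beta+2\gamma-1)}$ | $ah^{\bar\beta}$ |

In the first case $Nh^{2\gamma-1}=\delta^\gamma/h=\varepsilon_N^{-2}$, so (11) is at most $Ca$ for large $N$. In the other cases the relevant bound of Lemma 3 is at most $C_\delta a$, and $\eta h^{-\beta}\le a$.

Put $w=b\eta/(3J\kappa)$. Choose $a$ so small that, for large $N$, the distance in Lemma 3 is at most $(1-\alpha)/3$, that $w\le w_0$, and that all $F_u$ belong to $\mathcal F_\beta$. The last requirement can be met by (9). In the first case $a$ does not depend on $\delta$.

Let $\hat t$ be any rule of the relevant type. By (10), the events $\{\hat t-\delta\in B_j\}$ are disjoint and are determined by the observations up to $t_1$. One of them has probability at most $1/J$ under $F_0$. For this $j$, implication (8) and Lemmas 1 and 3 give

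$$\mathrm P_{F_{j/J}}\big(|\tilde S_{A,\hat t}(\hat t-\delta)-c|\le w\big)\le\frac1J+\frac{1-\alpha}3+\frac{C_\delta}{w\sqrt N}.$$

In all three cases $w\sqrt N\to\infty$. So the right side is below $1-\alpha$ for all $N$ beyond a threshold that does not depend on the rule. The optimal half-width is therefore at least $w$, which is a constant multiple of $\eta$. ∎

### Appendix B: Upper bounds

#### Decomposition of the estimation error

By (6) and the definition of $\Pi$, we have $g*\varphi=K_h$ on $(-\infty,2L-h]$. Hence

$$\mathrm EU(s)=\int K_h(s-x)\,dF(x)=F(s)-\int k_h(s-x)\,dF(x).$$

Separating the terms $i=j$ in $W$ gives $U+W-F=X_1+X_2+X_3$, where $X_1=U-\mathrm EU$ and

$$X_2(s)=\frac1{NG(\ell)}\sum_{i\ne j}\Big\{k_h(s+E_i-D_j)1\{E_i\le\ell\}-\int_0^\ell k_h(s+e-D_j)\,g(e)\,de\Big\},$$

$$X_3(s)=\frac1{NG(\ell)}\sum_jk_h(s-T_j)1\{E_j\le\ell\}-\int k_h(s-x)\,dF(x).$$

All three terms have mean zero, which proves unbiasedness.

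For the third term, write $k_h(s-T)=\int1\{T\le s-z\}\,dk_h(z)$. The total variation of $k_h$ does not depend on $h$. The VC inequality for the sets $\{T\le x,\ E\le\ell\}$ therefore gives

$$\mathrm E\sup_s|X_3(s)|\le C_\delta N^{-1/2}. \tag{12}$$

#### Second moments of the first two terms

**Lemma 4.** *Let $\varepsilon^2=1/(Nh^{2\gamma-1})$. For $0\le s\le s+x\le L+\ell$, the process $X=X_1$ satisfies*

$$\mathrm EX(s)^2\le C\varepsilon^2,\qquad \mathrm E\big(X(s+x)-X(s)\big)^2\le C\varepsilon^2\frac xh,\qquad \mathrm E\Big(\int_s^{s+x}X\Big)^2\le C\varepsilon^2hx. \tag{13}$$

*If $Nh^{2\gamma}=\delta^\gamma$, the same holds for $X=X_2$.*

**Proof.** For a finite signed measure $m$ on $[0,L+\ell]$ and a function $\chi$ of bounded variation supported in $[-1,1]$, put

$$A_\chi(m)=\frac1h\int\Big(\int\chi\Big(\frac{y+z}h\Big)\,m(dy)\Big)^2dz .$$

Take for $m$, in turn, $\iota_s$, $\iota_{s+x}-\iota_s$ and Lebesgue measure on $[s,s+x]$. The inner integral has supremum at most $C$, $C$ and $Ch$ respectively, and $L^1$ norm at most $Ch$, $Cx$ and $Chx$. Hence $A_\chi(m)$ is at most $C$, $Cx/h$ and $Chx$. It is therefore enough to bound $\mathrm E(\int X\,dm)^2$ by $C\varepsilon^2$ times a sum of such quantities, with fixed functions $\chi$.

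*The first term.* The density $f_D=g*dF$ of the event dates is bounded by $\sup g$, and $\Pi$ is a finite signed measure. Thus

$$\mathrm E\Big(\int X_1\,dm\Big)^2\le\frac CN\Big\|\int\varphi(y+\cdot)\,m(dy)\Big\|_2^2\le\frac C{Nh^{2\gamma-1}}\,A_{K^{(\gamma)}}(m).$$

*The second term.* By (3), the $\gamma$-fold primitive $\bar k$ of $k$ is supported in $[-1,1]$. Put

$$v(z)=h^\gamma\int\bar k\Big(\frac{y+z}h\Big)\,m(dy),\qquad\text{so that}\qquad v^{(\gamma)}(z)=\int k_h(y+z)\,m(dy).$$

Then $\|v\|_2^2=h^{2\gamma+1}A_{\bar k}(m)$ and $\|v^{(\gamma)}\|_2^2=hA_k(m)$.

Let $\xi(e,d)$ be $v^{(\gamma)}(e-d)1\{e\le\ell\}$ minus its mean over $e\sim G$. Put $\xi_1(e)=\mathrm E\xi(e,D_1)$ and $\xi_2=\xi-\xi_1$. Then

$$NG(\ell)\int X_2\,dm=(N-1)\sum_i\xi_1(E_i)+\sum_{i\ne j}\xi_2(E_i,D_j).$$

The function $\xi_1$ is the centred version of $(f_D*v^{(\gamma)})(e)1\{e\le\ell\}$. The function $v^{(\gamma)}$ vanishes to the left of $-(L+\ell+h)$, and $2\ell+h\le L$. So (6) gives $f_D*v^{(\gamma)}=\Gamma*v*dF$ on $[0,\ell]$. By (5),

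$$\mathrm E\xi_1(E_1)^2\le C\delta^{\gamma-1}\|v\|_2^2 .$$

The function $\xi_2$ is centred in each argument. Its $(i,j)$ term is thus uncorrelated with every other term, except possibly the $(j,i)$ term. Centring does not increase a second moment, so

$$\mathrm E\Big(\sum_{i\ne j}\xi_2(E_i,D_j)\Big)^2\le2N^2\,\mathrm E\xi_2(E_1,D_2)^2\le CN^2G(\ell)\|v^{(\gamma)}\|_2^2 .$$

Together with (5), these bounds give

$$\mathrm E\Big(\int X_2\,dm\Big)^2\le C\frac{Nh^{2\gamma+1}}{\delta^{\gamma+1}}A_{\bar k}(m)+C\frac h{\delta^\gamma}A_k(m).$$

If $Nh^{2\gamma}=\delta^\gamma$, the second fraction equals $\varepsilon^2$ and the first equals $\delta^{\gamma-1}\varepsilon^2\le C\varepsilon^2$. ∎

#### Maximal averages

**Lemma 5.** *Let $X$ be a measurable process on $[0,L+\ell]$ with bounded paths that satisfies (13). For each fixed $s$,*

$$\mathrm E\sup_{s'\ne s}\Big|\frac1{s'-s}\int_s^{s'}X\Big|\le C\varepsilon,\qquad\qquad\mathrm E\sup_{s'}\Big|\int_0^{s'}X\Big|\le C\varepsilon h^{1/4}.$$

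**Proof.** By symmetry it suffices to consider $s'>s$. Put $I(x)=\int_s^{s+x}X$. All integrals of $X$ below stop at the end of its domain.

For $x\le h$,

$$\frac{|I(x)|}x\le|X(s)|+\int_0^h\frac{|X(s+y)-X(s)|}y\,dy .$$

By (13), the right side has expectation at most $C\varepsilon$.

For $x\ge h$, the derivative of $(I(x)/x)^2$ is almost everywhere at most $2|I(x)X(s+x)|/x^2$. The Cauchy–Schwarz inequality and (13) give

$$\mathrm E\sup_{x\ge h}\Big(\frac{I(x)}x\Big)^2\le C\varepsilon^2+C\varepsilon^2\int_h^\infty\frac{\sqrt{hx}}{x^2}\,dx\le C\varepsilon^2 .$$

Finally, with $s=0$, we have $\mathrm E\sup_xI(x)^2\le2\int\mathrm E|I(x)X(x)|\,dx\le C\varepsilon^2\sqrt h$. ∎

#### Proof of the upper bound in Theorem 1

Here $Nh^{2\gamma}=\delta^\gamma$ and $\varepsilon=\varepsilon_N$. Let $F\in\mathcal F_0$ and $0<w<\min(\pi/2,\pi'-\pi,w_0)$. By continuity there are $0<s_-<s_+\le L$ with $F(s_\pm)=\pi\pm w$.

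Let $\Xi$ be the supremum of the absolute averages of $\hat F-F$ over the subintervals of $[s_0,L+\ell]$ that have $s_-$ or $s_+$ as an endpoint, or that have length $\ell$. By (12) and Lemmas 4 and 5,

$$\mathrm E\,\Xi\le C\varepsilon+C\varepsilon h^{1/4}/\ell+C_\delta N^{-1/2}\le C'\varepsilon$$

for large $N$. The constant $C'$ does not depend on $\delta$, $w$ or $F$, and the threshold for $N$ does not depend on $w$ or $F$.

Suppose that $\Xi<w$. Since $F\ge\pi+w$ to the right of $s_+$, the point $s_+$ satisfies (4). For $s<s_-$, take $x=\min(\ell,s_--s)$. Then $F\le\pi-w$ on $[s,s+x]$, and this interval either has length $\ell$ or ends at $s_-$. So the integral in (4) is negative. It follows that $s_-\le\hat s\le s_+$, and thus $|F(\hat s)-\pi|\le w$.

Now take $w=2C'\varepsilon/\alpha$. Markov's inequality gives $\mathrm P(\Xi\ge w)\le\alpha/2$. Lemma 1 gives $\mathrm P(\zeta_N>w)\le\alpha/2$ for large $N$. By (7), the rule satisfies (2) with half-width $\kappa w=C_2\varepsilon_N$. ∎

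#### Proof of the upper bounds in Theorem 2

For event rules and $\beta=0$ the bound is trivial. Let $\beta>0$ and use the event rule of Section 4, for which $\varepsilon=h^\beta$.

By (3) and integration by parts, $\int K'=1$ and $\int x^iK'(x)\,dx=0$ for integers $1\le i\le\beta$. Since $\mathrm EU(s)=\int F(s-hx)K'(x)\,dx$, Taylor's formula gives $|\mathrm EU(s)-F(s)|\le Ch^\beta$ for $s\ge h$. Also $F(h)\le Mh^{\min(\beta,1)}$, so $s_->s_0$ for large $N$.

Lemmas 4 and 5, applied to $X_1$, again give $\mathrm E\,\Xi\le C'\varepsilon$. The rest of the preceding proof is unchanged and yields the bound for $w_N^{\rm ev}(\beta)$.

For count rules, use $w_N(\beta)\le w_N^{\rm ev}(\beta)$ if $\beta\ge1/2$, and $w_N(\beta)\le w_N(0)$ if $\beta<1/2$. ∎

#### Proof of the Proposition

Apply Lemma 1 to arm $A$ with $c_0=c/2$. Apply it also to the pooled sample, regarded as a single arm, with $c_0=1-\pi'$. If $w$ is a sufficiently large multiple of $N^{-1/2}$, both errors are below $w$ with probability at least $1-\alpha$.

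On this event, with $s_\pm$ as above, the pooled estimate $\tilde S_{s+\delta}(s)$ exceeds $1-\pi$ for $s\le s_-$ and is below $1-\pi$ at $s=s_+$. Hence $|F(\hat t-\delta)-\pi|\le w$, and (7) applies. ∎

#### Proof of the estimation statement in Section 6

Take $h$ as in Theorem 1. Lemma 4 and the bound $\mathrm EX_3(\tau)^2\le C_\delta/N$ show that $U(\tau)+W(\tau)$ has mean squared error $O(\varepsilon_N^2)$, uniformly over $\mathcal F_0$.

Conversely, the curves $F_0$ and $F_1$ used for Theorem 1 differ at $\tau$ by $ab\varepsilon_N$, and the laws of their counts are within total variation distance $1/3$. Under one of the two, any estimator therefore has an error of at least $ab\varepsilon_N/2$ with probability at least $1/3$. ∎
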